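# Dimension-Free MDL-Guided Sampling over Interpolations of von Mises–Fisher Means, with Optimal Running Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-guided sampling generates a new graph community by normalizing a convex combination of the $k$ mean directions of a latent mixture and testing it for novelty and reliability. How to do this in high dimension was left open. We determine the cost of the search when a relative margin $\varepsilon$ in distances is allowed.

In time $k^{O(\varepsilon^{-2}\log k)}$ times a polynomial in the input length, we construct one proposal list that serves all thresholds. For every interpolation at distance at least $r_0$ from the existing means, some entry has the same $k$ distances to them within a factor $1\pm\varepsilon$. The list has $k^{O(\varepsilon^{-2})}\log(4/r_0)$ entries. Under Gap-ETH, the exponent of the running time is optimal up to an absolute constant for every small fixed $\varepsilon$, even for novelty alone. Under ETH, no polynomial-time method guarantees any constant fraction of the best novelty.

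The algorithm rests on an unconditional sparsity theorem that permits arbitrary cancellation among the means. Interpolating $m+1$ of them retains a fraction $k^{-(1+o(1))/m}$ of the sine of the best novelty angle. This is sharp when $m\to\infty$ and $m=k^{o(1)}$.

## 1 Introduction

### 1.1 Motivation

Nakagawa and Yamanishi [1] generate a new community in four steps. They embed a graph, fit a von Mises–Fisher (vMF) mixture, propose a new component, and decode it if it passes two description-length tests. The proposed mean direction is a random convex combination of the existing ones, perturbed by noise and normalized. They bound the error probabilities of the two tests separately, and leave threshold selection and high latent dimension as open problems.

Both problems concern a search. Does an acceptable interpolation exist, and how can it be found? Random weights can fail on easy instances. Suppose that $k-1$ means nearly coincide and the last is orthogonal to them. A flat Dirichlet draw gives the last mean weight at least $1/4$ with probability only $(3/4)^{k-1}$.

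Normalization causes a deeper difficulty. The means may almost cancel, and normalization then magnifies the remainder into a new direction. The usual sparse approximations of a convex combination make an additive error, which can destroy this direction.

We show that the search nevertheless takes only quasi-polynomial time in every dimension, and that this is necessary under a standard complexity hypothesis. We study the interpolations themselves, without the added noise.

### 1.2 Significance and Novelty

We call the means that receive positive weight the *parents* of an interpolation.

A) *A Sharp Law for the Number of Parents.* Every interpolation can be replaced by one with few parents, by moving in a direction almost orthogonal to all existing means. The error depends neither on the dimension nor on the amount of cancellation. The worst-case loss of novelty is determined up to a factor $1+o(1)$ in its exponent when the number of parents tends to infinity and is $k^{o(1)}$ (Theorem 4.1).

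B) *One Proposal for All Thresholds.* We construct a list, of size polynomial in $k$ for fixed $\varepsilon$ and $r_0$, that approximately realizes every attainable vector of distances with entries at least $r_0$. If such an interpolation satisfies novelty and reliability with margin $\varepsilon$, then some entry satisfies both simultaneously (Theorem 4.2).

C) *A Matching Lower Bound.* Under Gap-ETH, the exponent $\varepsilon^{-2}\log k$ of the construction time has the right order in both parameters. Under ETH, every constant-factor approximation of novelty needs exponent $(\log k)^{1-o(1)}$ (Theorem 4.3).

D) *Arbitrary Distributions.* For mixtures of any $k$ distributions, $O(\varepsilon^{-2}\log k)$ parents attain a $1-\varepsilon$ fraction of the best novelty in total variation (Theorem 4.4).

### 1.3 Related Work

Novelty and reliability were formulated through divergences in [2] and through code-lengths in [1]. Neither paper gives a dimension-free guarantee for finding an acceptable component.

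Novelty alone is a spherical form of the largest empty ball problem, whose Euclidean form has exact algorithms with an exponent linear in the dimension [3]. Related work gives convex relaxations for maximin dispersion [4] and exact algorithms for a fixed number of ball constraints [5]. Here both the dimension and the number of constraints are unrestricted. Dilworth, Howard and Roberts [6] compare two-point combinations with the full convex hull, with losses depending on the dimension or diameter.

Sparse sampling and enumeration underlie Maurey's lemma [7] and the quasi-polynomial algorithms for Nash equilibria [8]. Those arguments need bounded coefficients, which normalization does not provide. Our descent through faces is related to the edge walk of Lovett and Meka [9]. We use a minimum principle on the sphere, which bounds the error relative to the actual displacement.

Encoding distances by a small subspace and one extra coordinate is an idea from coreset constructions [10]. The additional task here is to realize those distances by an interpolation. Our lower bound groups variables into blocks of square-root size, as in birthday repetition [11].

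To our knowledge, Lemma 3.2 and the theorems of Section 4 are new.

## 2 Latent Mixture Modeling

Let $\mu_1,\dots,\mu_k\in\mathbb S^{d-1}$, $k\ge2$, be the sample mean directions of the latent clusters. Put
$$K=\Big\{\sum_j\alpha_j\mu_j:\alpha_j\ge0\Big\},\qquad H=K\cap\mathbb S^{d-1}.$$
Thus $H$ is the set of normalized interpolations. Let $H_m\subseteq H$ consist of those representable with at most $m$ parents. Define
$$D_i(x)=\|x-\mu_i\|,\qquad \rho=\max_{x\in H}\min_iD_i(x),\qquad \vartheta=\max_{x\in H}\min_i\angle(x,\mu_i).$$
Define $\vartheta_m$ in the same way over $H_m$. Every $x\in H$ has positive inner product with some parent, so $\vartheta<\pi/2$. Also $\rho^2=2-2\cos\vartheta$.

We say that $z$ *$\varepsilon$-matches* $x$ if
$$|D_i(z)-D_i(x)|\le\varepsilon D_i(x)\quad\text{for all }i.$$
An interpolation $x$ passes a test *with margin $\varepsilon$* if every $z\in H$ that $\varepsilon$-matches $x$ passes it.

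For algorithms, the means are given as directions of rational vectors, and $B$ is the bit length of the whole input. Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## 3 MDL-Guided Sampling

### 3.1 Preliminary 1: Code-lengths and Distances

Let $\mathbf z_i$ be the data in cluster $i$, and let $\mathbf z'$ be a new batch. The novelty condition of [1] places a lower threshold on each score
$$N_i=\mathcal L_{\rm NML}(\mathbf z_i\oplus\mathbf z')-\mathcal L_{\rm NML}(\mathbf z_i)-\mathcal L_{\rm NML}(\mathbf z').$$
The NML code-length is the negative maximum log-likelihood plus a penalty depending only on the sample size. The reliability condition places an upper threshold on the analogous difference of DNML code-lengths for the whole data set. The DNML code-length is the sum of the NML code-lengths of the clusters and of the label sequence.

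**Proposition 3.1.** *Fix a batch whose directions have nonzero sum, and rotate it so that its mean direction is $x$. In the vMF model with independent radial part, $N_i$ is a nondecreasing function of $D_i(x)$. If the batch receives a fresh label, as specified in [1], the reliability score does not depend on $x$. If it receives the existing label $i$, that score is $N_i$ plus a constant.*

*Proof.* For $n$ directions with sum $s$, the maximum vMF log-likelihood is $\sup_\lambda\{\lambda\|s\|-n\log C(\lambda)\}$, where $C(\lambda)$ is the normalizer. This is nondecreasing in $\|s\|$. The sums $s_i$ and $s'$ of the two batches satisfy
$$\|s_i+s'\|^2=(\|s_i\|+\|s'\|)^2-\|s_i\|\|s'\|D_i(x)^2.$$
All other terms of $N_i$ are unchanged by the rotation. In the DNML difference, the code-lengths of unchanged clusters cancel, and the label terms do not depend on $x$. $\square$

Novelty therefore means exceeding a threshold on each distance. Other reliability scores also fit this setting. Given the means, the distances determine the Gram matrix of $(x,\mu_1,\dots,\mu_k)$, and hence every orthogonally invariant function of these vectors. One example is the KL divergence from the new vMF component to the mixture.

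### 3.2 Preliminary 2: Directions in Low-Dimensional Cones

The following lemma is our main tool. A cone is *pointed* if it contains no line.

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of pointed polyhedral cones, closed under taking faces, whose union is a subspace of dimension $n\ge m$. Let $u_1,\dots,u_k$ have norm at most one. For even $p$ with $2\le p\le m-3$, put*
$$\eta=k^{-1/p}\Big(1-\frac1{m-p-1}\Big).\tag{1}$$
*Then some cone of $\mathcal F$ of dimension at most $m$ contains a unit vector $u$ with $\langle u,u_i\rangle^2\le1-\eta^2$ for all $i$.*

The proof is in Appendix A. Since $1-\eta^2\le2(\log k)/p+2/(m-p-1)$, we obtain $|\langle u,u_i\rangle|\le\delta$, for $0<\delta<1$, by choosing
$$p=2\lceil2\delta^{-2}\log k\rceil,\qquad m=m(k,\delta):=p+1+\lceil4\delta^{-2}\rceil=O(\delta^{-2}\log k).\tag{2}$$

### 3.3 Construction of the Proposal

Set $\delta=\varepsilon/100$ and $m=m(k,\delta)$. Let $e$ be an extra unit coordinate vector orthogonal to $\mathbb R^d$, and write $\mu_J=\{\mu_j:j\in J\}$.

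For a subspace $E$, let $\mathrm{Net}(E,a,r)$ be a set that approximates within $\delta r$ every point of $E$ at distance at most $4r$ from $\mu_a$. A grid gives such a set with $(C/\delta)^{\dim E}$ points.

**Algorithm 1: Proposal Construction**

**Input:** the means, and $\varepsilon,r_0\in(0,1]$.

1. Enumerate all scales $r=2^jr_0\le2$ with $j\ge0$, all indices $a$, all sets $J\ni a$ with $|J|\le1+\delta^{-2}$, and all $w\in\mathrm{Net}(\mathrm{span}(e,\mu_J),a,r)$. For each such *guess*, set $g_i=\|w-\mu_i\|^2$ and perform Steps 2–4.
2. Find the point $z_0$ of least norm in
$$\{z\in K:\ |2-2\langle z,\mu_i\rangle-g_i|\le8\delta g_i\text{ for all }i\}.$$
Discard the guess if this set is empty.
3. For every $J'$ with $|J'|\le m+1$, project the points of $\mathrm{Net}(\mathrm{span}(z_0,\mu_{J'}),a,r)$ onto $K$. Normalize the nonzero results.
4. If some result $z$ satisfies $|D_i(z)^2-g_i|\le42\delta g_i$ for all $i$, add one such $z$ to the list $\mathcal P$.

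**Output:** $\mathcal P$. The proposal distribution is uniform on $\mathcal P$.

## 4 Theoretical Analysis

We first determine how many parents are needed.

**Theorem 4.1** (Number of Parents). *Let $m,p,\eta$ be as in (1).*

1. *For every $x\in H\setminus H_{m+1}$, there are a unit vector $u\perp x$ and $\tau\in(0,\pi/2]$ such that*
$$y=x\cos\tau+u\sin\tau\in H_{m+1},\qquad |\langle u,\mu_i\rangle|\le\sqrt{1-\eta^2}\,\sin\angle(x,\mu_i)\quad\text{for all }i.$$
2. *Every set of $k$ means satisfies $\sin\vartheta_{m+1}\ge\eta\sin\vartheta$.*
3. *There are $k$ means in $\mathbb R^{m+2}$ with $\vartheta>0$ and $\sin\vartheta_{m+1}\le(Cm^2/k)^{1/m}\sin\vartheta$.*

*Proof sketch.* We project the faces of a cone containing $x$ along $x$ and apply Lemma 3.2. For the last part, we lift a generic covering of an equator slightly toward the pole. Reaching the pole then requires $m+2$ parents. The full proof is in Appendix B. $\square$

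Suppose that $m\to\infty$ and $\log m=o(\log k)$. Choose $m-p\sim m/\sqrt{\min(m,\log k)}$. Parts 2 and 3 give
$$\inf\frac{\sin\vartheta_{m+1}}{\sin\vartheta}=k^{-(1+o(1))/m},$$
where the infimum is over all dimensions and all sets of $k$ means with $\vartheta>0$.

The sparse point $y$ nearly preserves novelty, but it may be too far from the means to be reliable. The next theorem controls the distances from both sides.

**Theorem 4.2** (Simultaneous Novelty and Reliability). *Algorithm 1 can be implemented deterministically in time $k^{O(\varepsilon^{-2}\log k)}\mathrm{poly}(B)$. Its output $\mathcal P\subseteq H$ has size at most $k^{O(\varepsilon^{-2})}\log(4/r_0)$. Every $x\in H$ with $\min_iD_i(x)\ge r_0$ is $\varepsilon$-matched by some $z\in\mathcal P$.*

*For orthonormal means, $r_0=1/2$ and $k^{-1/4}\le\varepsilon\le1/10$, every list with this matching property has size $k^{\Omega(\varepsilon^{-2})}$.*

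*Proof sketch.* For a correct guess, $z_0$ has almost the right inner products with the means, but may be too short. Theorem 4.1 supplies a few parents that restore its length while hardly changing those inner products. The full proof is in Appendix C. $\square$

Suppose that some such $x$ passes both tests with margin $\varepsilon$. A draw from $\mathcal P$ then passes both with probability at least $1/|\mathcal P|$, in every dimension. The list depends on the thresholds only through the lower bound $r_0$, so thresholds can be chosen after it is built.

In [1], the weights also determine a bounded number $q$ of scalars, such as the concentration $\bar\lambda=\sum_j\alpha_j\lambda_j$. Prescribing them imposes $q$ homogeneous linear constraints on $\alpha\ge0$. The resulting cone has $k^{O(1)}$ extreme rays, each with at most $q+1$ parents. The proofs of Theorem 4.1(1) and of the upper bounds in Theorem 4.2 never use that the generators of $K$ coincide with the means. Those upper bounds therefore also hold with the scalars prescribed.

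We next show that the construction time is necessary. ETH [12] says that 3SAT with $N$ variables and $O(N)$ clauses needs time $2^{\Omega(N)}$. Gap-ETH [13, 14] says the same about distinguishing satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

**Theorem 4.3** (Cost of Novelty).

1. *Assume Gap-ETH. There are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm with running time $k^{c\varepsilon^{-2}\log k}\mathrm{poly}(B)$ always finds $x\in H$ with $\min_iD_i(x)\ge(1-\varepsilon)\rho$.*
2. *Assume ETH. For all fixed $\kappa,\zeta\in(0,1)$, no algorithm with running time $k^{(\log k)^{1-\zeta}}\mathrm{poly}(B)$ always finds $x\in H$ with $\min_iD_i(x)\ge\kappa\rho$.*

*Under the randomized hypotheses, both statements hold for bounded-error randomized algorithms.*

*Proof sketch.* Each mean encodes an assignment to one block of a constraint problem, together with a large vector identifying the block. The large vectors cancel only when all blocks receive equal weight. Normalization then exposes a vector whose length measures the consistency of the assignments. The full proof is in Appendix D. $\square$

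The lower bound applies to every way of proposing interpolations. Under the randomized hypotheses, changing the distribution of the weights cannot give a polynomial-time sampler with these guarantees.

Finally, logarithmically many parents also suffice without a latent model.

**Theorem 4.4** (Arbitrary Distributions). *Let $f_1,\dots,f_k\in L_1$, let $Q$ be their convex hull, and put $\rho_1=\max_{x\in Q}\min_i\|x-f_i\|_1$. For every $x\in Q$ and $\varepsilon\in(0,1]$, some $y\in Q$ with $O(\varepsilon^{-2}\log k)$ parents satisfies*
$$\|y-f_i\|_1\ge\|x-f_i\|_1-\varepsilon\rho_1\quad\text{for all }i.$$

*Proof sketch.* We repeatedly apply Lemma 3.2 in an almost Euclidean section of the current face. Each step removes a constant fraction of the parents. The full proof is in Appendix E. $\square$

The $f_i$ may be probability densities or vectors of edge probabilities. The point $y$ need not approximate $x$: an equal mixture of many densities with disjoint supports has no good sparse approximation.

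## 5 Conclusion

With a relative margin $\varepsilon$ in distances, MDL-guided search over normalized interpolations takes time $k^{O(\varepsilon^{-2}\log k)}\mathrm{poly}(B)$. Under Gap-ETH, this exponent is optimal in order for every small fixed $\varepsilon$. The latent dimension enters only through the input length.

The guarantees need the margin, and they concern interpolations without added noise. The lower bounds are conditional and worst-case. The constants in Algorithm 1 are large, and we make no claim about its practical speed. It remains open which assumptions on learned embeddings permit polynomial time.

## A Proof of Lemma 3.2

For unit vectors $y$, define
$$\phi(t)=(1-t^2)^{-p/2},\qquad \Phi(y)=\frac1k\sum_i\phi(\langle y,u_i\rangle)\in[1,\infty],\qquad \beta=1+\frac1{m-p-2}.$$
Let $M_s$ be the minimum of $\Phi$ over unit vectors in cones of dimension at most $s$. It is attained by compactness, and is nonincreasing in $s$. It suffices to prove $M_m\le\beta^p$. Indeed, at a minimizer every summand is then at most $k\beta^p=\eta^{-p}$.

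**A moment bound.** Let $w$ be uniform on the unit sphere of a subspace of dimension $s\ge m$. For a unit vector $v$ in that subspace, $1-\langle w,v\rangle^2$ has the $\mathrm{Beta}((s-1)/2,1/2)$ distribution. Hence, for any $v$ with $\|v\|\le1$,
$$\mathbb E\,\phi(\langle w,v\rangle)\le\prod_{l=1}^{p/2}\frac{s-2l}{s-1-2l}\le\beta^{p/2}.\tag{3}$$
In particular, $M_n\le\beta^{p/2}$, so we are done if $M_m=M_n$.

Otherwise, take the least $s\ge m$ with $M_{s+1}<M_s$. Then $M_s=M_m$. A minimizer $y$ for $M_{s+1}$ has finite $\Phi(y)$ and lies in no cone of dimension at most $s$. It therefore lies in the relative interior of a cone $F$ of dimension $s+1$.

**The value at the interior minimum.** Let $\Delta$ be the Laplacian on the $s$-dimensional unit sphere of $\mathrm{span}\,F$. Put $t_i=\langle y,u_i\rangle$, and let $a_i\le1$ be the length of the projection of $u_i$ onto $\mathrm{span}\,F$. Since $\phi''>0$,
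$$
\begin{aligned}
\Delta\phi(\langle\cdot,u_i\rangle)(y)&=(a_i^2-t_i^2)\phi''(t_i)-st_i\phi'(t_i)\\
&\le(1-t_i^2)\phi''(t_i)-st_i\phi'(t_i)\\
&=p\big[(s-p-1)\phi(t_i)-(s-p-2)\phi(t_i)^{1+2/p}\big].
\end{aligned}
$$
At a local minimum, $\Delta\Phi(y)\ge0$. Averaging over $i$ and using Jensen's inequality gives
$$(s-p-2)\Phi(y)^{1+2/p}\le(s-p-1)\Phi(y).$$
Thus $\Phi(y)\le\beta^{p/2}$.

**One step to the boundary.** Choose $w$ uniformly from the unit sphere of $\mathrm{span}\,F\cap y^\perp$, a space of dimension $s$. Since $F$ is pointed, $-y\notin F$. The great circle through $y$ and $w$ therefore contains a point $y'$ of a proper face of $F$.

Put $v_i=(u_i-t_iy)/\sqrt{1-t_i^2}$, so that $\|v_i\|\le1$. By Cauchy–Schwarz,
$$1-\langle y',u_i\rangle^2\ge1-t_i^2-\langle w,u_i\rangle^2=(1-t_i^2)(1-\langle w,v_i\rangle^2).$$
Hence, for every $w$,
$$M_s\le\frac1k\sum_i\phi(t_i)\phi(\langle w,v_i\rangle).$$
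Taking expectations and using (3) yields $M_m=M_s\le\beta^{p/2}\Phi(y)\le\beta^p$. $\square$

## B Proof of Theorem 4.1

**Part 1.** By Carathéodory's theorem, $x$ is a strictly positive combination of linearly independent generators $\mu_I$. Here $|I|\ge m+2$. The pointed polyhedral cone
$$K_x=\{z\in\mathrm{cone}(\mu_I):\langle z,x\rangle\ge0\}$$
contains $x$ in its relative interior. Let $\Pi$ be the orthogonal projection onto $E=\mathrm{span}(\mu_I)\cap x^\perp$.

A proper face $G$ of $K_x$ lies in a supporting hyperplane that misses $x$. Thus $\Pi$ is injective on $\mathrm{span}\,G$. The cones $\Pi G$ are therefore pointed, have the same dimensions as the faces $G$, and form a family closed under taking faces.

For $w\in E$, the line $w+\mathbb Rx$ meets $K_x$ but is not contained in it. It therefore meets a proper face. So the cones $\Pi G$ cover $E$.

Apply Lemma 3.2 with $u_i$ the unit vector in the direction $\mu_i-\langle x,\mu_i\rangle x$, or zero if that vector vanishes. We obtain a unit vector $u\in\Pi G$ with $\dim G\le m$ and the required inner products. Let $y\in G$ be the unit vector that projects to a positive multiple of $u$. Since $\langle y,x\rangle\ge0$, it has the form $x\cos\tau+u\sin\tau$ with $0<\tau\le\pi/2$.

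Let $J\subseteq I$ be the set of parents of $y$. For every sufficiently small $v\in\mathrm{span}(\mu_J)\cap x^\perp$, both $y+v$ and $y-v$ belong to $K_x$, and hence to the face $G$. Therefore $|J|-1\le\dim G\le m$.

**Part 2.** Let $x$ attain $\vartheta$. If $x\in H_{m+1}$, there is nothing to prove. Otherwise take $y$ from Part 1, and put $\varphi_i=\angle(x,\mu_i)\ge\vartheta$. If $\varphi_i\le\pi/2$, then
$$\langle y,\mu_i\rangle^2\le\cos^2\varphi_i+(1-\eta^2)\sin^2\varphi_i\le1-\eta^2\sin^2\vartheta.$$
If $\varphi_i>\pi/2$, then $\cos\tau\ge0$ gives $\langle y,\mu_i\rangle\le\sqrt{1-\eta^2}$. In both cases, $\angle(y,\mu_i)\ge\arcsin(\eta\sin\vartheta)$.

**Part 3.** Böröczky and Wintsche [15] show that, for $m\ge3$ and any acute $\varphi$, the sphere $\mathbb S^m$ has a covering by caps of radius $\varphi$ with multiplicity $O(m\log m)$. Projecting a cap onto its base shows that its normalized measure is at least $cm^{-1/2}\sin^m\varphi$. The covering therefore has at most $C_0m^2/\sin^m\varphi$ caps, for an absolute constant $C_0$.

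Take $C=2C_0$. The claim is trivial if $Cm^2\ge k$. Otherwise choose $\sin^m\varphi=C_0m^2/k$, and take $k$ centers $w_j$ of such a covering. Perturb them arbitrarily little so that every $m+1$ of them are linearly independent. Their convex hull contains zero, since acute caps around them cover the sphere.

Set $\mu_j=(w_j,t)/\sqrt{1+t^2}$ and let $t\downarrow0$. The pole $(0,1)$ lies in $H$, so $\vartheta\to\pi/2$.

On the other hand, convex combinations of at most $m+1$ of the $w_j$ have norm bounded away from zero. Thus $H_{m+1}$ lies within $o(1)$ of the equator, and $\vartheta_{m+1}$ exceeds $\varphi$ by at most an arbitrarily small amount. The factor $2^{1/m}$ absorbs these errors. $\square$

## C Proof of Theorem 4.2

Fix $x$ as in the theorem. Write $D_i=D_i(x)$ and $r_*=\min_iD_i=D_a$. Choose the scale with $r\le r_*<2r$. Recall that $\delta\le1/100$.

**Some guess is correct.** Start with $J=\{a\}$, and let $h$ be the component of $x$ orthogonal to $\mathrm{span}(\mu_J)$. Initially $\|h\|\le r_*$. While some $i$ satisfies
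$$|\langle h,\mu_i\rangle|>\delta r_*\|\mu_i-\mu_a\|,$$
add it to $J$. The component of $\mu_i$ orthogonal to the current span has length at most $\|\mu_i-\mu_a\|$. Each addition therefore lowers $\|h\|^2$ by more than $\delta^2r_*^2$. The process stops with $|J|\le1+\delta^{-2}$ and
$$|\langle h,\mu_i\rangle|\le\delta r_*(D_i+r_*)\le2\delta D_i^2.$$
The unit vector $\hat x=x-h+\|h\|e$ lies in $\mathrm{span}(e,\mu_J)$. It satisfies $\|\hat x-\mu_a\|=r_*$ and $\|\hat x-\mu_i\|^2=D_i^2+2\langle h,\mu_i\rangle$. A net point within $\delta r$ of $\hat x$ therefore gives
$$|g_i-D_i^2|\le7\delta D_i^2.\tag{4}$$
We follow this guess.

**The convex program.** By (4), $x$ is feasible in Step 2. Hence $\|z_0\|\le1$, and
$$2|\langle z_0-x,\mu_i\rangle|\le8\delta g_i+7\delta D_i^2\le16\delta D_i^2.\tag{5}$$
It follows that $\|z_0-\mu_a\|^2\le2-2\langle z_0,\mu_a\rangle\le(1+16\delta)r_*^2$. In particular, $\|z_0-x\|\le2.1r_*$.

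**Restoring unit length.** We claim that some $z_*\in H$, lying in the span of $z_0$ and at most $m+1$ generators, satisfies
$$|D_i(z_*)^2-D_i^2|\le26\delta D_i^2\quad\text{for all }i.\tag{6}$$
If $x\in H_{m+1}$, take $z_*=x$. Otherwise take $y,u,\tau$ from Theorem 4.1(1). By (2) and $\sin\angle(x,\mu_i)\le D_i$, we have $|\langle u,\mu_i\rangle|\le\delta D_i$.

Consider the path
$$z(t)=(1-t\cos\tau)z_0+ty,\qquad t\ge0,\quad t\cos\tau\le1.$$
It stays in $K$ and starts with norm at most one. It ends with norm $1/\cos\tau\ge1$, or is unbounded if $\tau=\pi/2$. Let $z_*$ be a unit vector on it. Then
$$z_*=x+\lambda(z_0-x)+\sigma u$$
for some $\lambda\in[0,1]$ and $\sigma\ge0$. By (5),
$$|D_i(z_*)^2-D_i^2|\le16\delta D_i^2+2\sigma\delta D_i.\tag{7}$$
Taking $i=a$ gives $D_a(z_*)\le1.1r_*+\delta\sigma$. Therefore
$$\sigma\le\|z_*-x\|+\|z_0-x\|\le4.2r_*+\delta\sigma.$$
Thus $\sigma\le5r_*\le5D_i$, and (7) gives (6).

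**A matching point is retained.** By (6), $D_a(z_*)\le4r$. Step 3 therefore examines a net point within $\delta r$ of $z_*$. Projection onto $K$ does not increase this distance, and normalization at most doubles it. The result $z$ satisfies $|D_i(z)^2-D_i^2|\le31\delta D_i^2$. By (4),
$$|D_i(z)^2-g_i|\le38\delta D_i^2\le42\delta g_i.$$
So Step 4 retains a point. Any point $z$ retained for this guess satisfies
$$|D_i(z)^2-D_i^2|\le42\delta g_i+7\delta D_i^2\le52\delta D_i^2,$$
and hence $\varepsilon$-matches $x$.

**Size and time.** There are $O(\log(4/r_0))$ scales. If $\delta\ge1/k$, then $C/\delta\le k^{O(1)}$. Each scale then has $k^{O(\delta^{-2})}$ guesses, and each guess produces $k^{O(m)}$ points in Step 3. If $\delta<1/k$, we use that all subspaces have dimension at most $k+1$. Every net then has size $e^{O(\delta^{-2})}$, so the same bounds hold. At most one point is retained per guess.

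For bit complexity, represent $K$ exactly by the rational input vectors. Where the means serve as targets for distances, replace them by rational unit vectors within $\varepsilon r_0/10$. Run the algorithm with $\varepsilon/2$ and $r_0/2$, which absorbs this perturbation. The nets can be chosen rational with polynomial bit length. Steps 2 and 3 are then rational convex quadratic programs, which are exactly solvable in polynomial time [16]. Outputs are stored as directions of rational vectors, and the comparisons in Step 4 are made by squaring.

**The size lower bound.** Let the means be orthonormal, and put $s=\lfloor1/(25\varepsilon^2)\rfloor$, so that $4\le s\le\sqrt k$. For $|J|=s$, let $x_J=s^{-1/2}\sum_{j\in J}\mu_j$. Then $D_i(x_J)^2$ equals $2-2/\sqrt s\ge1$ for $i\in J$, and equals $2$ otherwise. Since
$$1-s^{-1/2}\le1-5\varepsilon<\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2,$$
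no point $\varepsilon$-matches two different $x_J$. The list needs at least $\binom ks\ge k^{s/2}$ entries. $\square$

## D Proof of Theorem 4.3

### D.1 A Construction Using Cancellation

**Lemma D.1.** *Let $\Sigma_1,\dots,\Sigma_m$, $m\ge2$, be finite sets of rational vectors, each containing zero, and put*
$$R=\max_{\sigma_b\in\Sigma_b}\|\sigma_1+\dots+\sigma_m\|.$$
*Let $W\subset\mathbb Q^m$ be a finite set of vectors with positive last coordinate, containing $(0,\dots,0,1)$. Suppose that every direction with nonnegative last coordinate is within angle $\varphi<\pi/2$ of a member of $W$. For fixed $\gamma>0$ and $\varphi$, one can construct in polynomial time at most $|W|+\sum_b|\Sigma_b|$ means such that*
$$R\le\tan\vartheta\le(1+\gamma)R+\tan\varphi.$$

*Proof.* Let $v_1,\dots,v_{m-1}$ be the standard basis of $\mathbb R^{m-1}$, and let $v_m=-\sum_{b<m}v_b$. Choose an integer
$$\Lambda\ge\max\Big\{1+R^2,\ \frac{2\sec\varphi}{\gamma},\ \max_{w\in W}\frac{2\|w\|}{w_m}\Big\},$$
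using the bound $R\le\sum_b\max_{\sigma\in\Sigma_b}\|\sigma\|$. The means are the directions of
$$a_{b,\sigma}=(\Lambda v_b,\,1/m,\,\sigma)\quad(\sigma\in\Sigma_b),\qquad\text{and}\qquad(w,0)\quad(w\in W).$$

A combination of the $a_{b,\sigma}$ with total weight $t_b$ on block $b$ has the form $(F,t,Y)$, where $F_b=\Lambda(t_b-t_m)$ and $t=m^{-1}\sum_bt_b$. Thus
$$|t_b-t|\le2\|F\|/\Lambda.\tag{8}$$
Each $(w,0)$ is a linear combination of the $a_{b,0}$, and (8) shows that its coefficients are nonnegative. So the $a_{b,\sigma}$ alone generate $K$.

For the lower bound, choose $\sigma_b$ attaining $R$. Then $\sum_ba_{b,\sigma_b}=(0,1,Y)$ with $\|Y\|=R$. Its cosine with any $(w,0)$ is at most $(1+R^2)^{-1/2}$. Since $\|\sigma\|\le R$, its cosine with any $a_{b,\sigma}$ is at most $\sqrt{1+R^2}/\Lambda\le(1+R^2)^{-1/2}$. Hence $\tan\vartheta\ge R$.

For the upper bound, let $(F,t,Y)\in H$, and let $\chi$ be its largest inner product with a mean. The assumptions on $W$ give $t\le\chi$ and $\|(F,t)\|\le\chi\sec\varphi$. By (8), $t_b\le(1+\gamma)\chi$ for every $b$. Convexity and $0\in\Sigma_b$ then give $\|Y\|\le(1+\gamma)\chi R$. Therefore
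$$1\le\chi^2\big(\sec^2\varphi+(1+\gamma)^2R^2\big).$$
This implies $\tan^2\vartheta\le\tan^2\varphi+(1+\gamma)^2R^2$. $\square$

We use two choices of $W$. For $\xi\in(0,1]$, there are at most $(C/\xi)^\ell$ nonzero integer vectors in $\mathbb R^\ell$ of norm at most $(1+1/\xi)\sqrt\ell$. By rounding, they approximate every direction within angle $\arcsin(\xi/2)$.

- **Coarse covering.** For $m=h\ell$, use these vectors with $\xi=1$ in each of $h$ groups of $\ell$ coordinates. Every unit vector has norm at least $h^{-1/2}$ on some group. We obtain $|W|\le hC^\ell$ and $\tan\varphi\le2\sqrt h$.
- **Fine covering.** With $\ell=m$, we obtain $|W|\le(C/\xi)^m$ and $\tan\varphi\le\xi$.

In both cases, replace each last coordinate by its absolute value plus a small positive rational, and add $(0,\dots,0,1)$. Taking the absolute value cannot worsen the covering of the upper hemisphere. The stated bounds leave room for the small perturbation.

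### D.2 Encoding a Constraint Problem

A *projection game* consists of a bipartite graph $(U,V,\mathcal E)$, label sets for its two sides, and a map $\pi_{uv}$ from left labels to right labels for each edge. An edge is satisfied if its map sends the label of $u$ to the label of $v$. The value $\mathrm{val}$ is the largest fraction of edges that can be satisfied.

Given a partial labeling of $U$, let $y_v(j)$ be the fraction of edges at $v$ whose left endpoint is labeled and maps to $j$. Form a vector $Y$ containing one copy of $y_v$ for each edge at $v$. This vector is a sum of contributions from the individual labeled vertices. Since $\sum_jy_v(j)\le1$,
$$\|Y\|^2\le\sum_v\deg(v)\max_jy_v(j)\le\mathrm{val}\cdot|\mathcal E|.$$
A labeling satisfying all edges gives $\|Y\|^2=|\mathcal E|$.

Split $U$ into $m$ blocks of size at most $\lceil|U|/m\rceil$. Let $\Sigma_b$ contain zero and the contributions of all labelings of block $b$. After multiplying by a rational scalar, we have
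$$R=A\ \text{ if }\mathrm{val}=1,\qquad R\le A\sqrt{\mathrm{val}}\ \text{ in general}.\tag{9}$$
The number $A$ can be placed in any prescribed interval $[A_0,2A_0]$.

### D.3 Proof of Part 1

Take a Gap-ETH formula with $N$ variables. Its clause–variable game has $n=|U|=O(N)$ and at most seven labels per left vertex. The value is either $1$ or at most $1-8\gamma$, for a fixed $\gamma\in(0,1/8)$.

For $\varepsilon\le\varepsilon_0:=\gamma^2/12$, choose
$$A\in\Big[\frac{\gamma}{6\varepsilon},\frac{\gamma}{3\varepsilon}\Big],\qquad h=\Big\lfloor\Big(\frac{\gamma^2}{12\varepsilon}\Big)^2\Big\rfloor,\qquad\ell=\big\lceil\sqrt{n/h}\big\rceil,\qquad m=h\ell.$$
Apply Lemma D.1 with the coarse covering, for which $\tan\varphi\le\gamma A$. A satisfiable formula gives $\tan\vartheta\ge A$. In the other case, (9) gives
$$\tan\vartheta\le(1+\gamma)(1-4\gamma)A+\gamma A\le(1-2\gamma)A.$$

We have $\rho^2=f(\tan\vartheta)$ for the increasing function $f(t)=2-2(1+t^2)^{-1/2}$. On $[1,A]$ it satisfies $f'\ge2/(3A^2)$. Since $(1-2\gamma)A\ge1$,
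$$f(A)-f((1-2\gamma)A)\ge\frac{4\gamma}{3A}\ge4\varepsilon\ge2\varepsilon f(A).$$
Thus $f((1-2\gamma)A)<(1-\varepsilon)^2f(A)$, and a $(1-\varepsilon)$-approximation distinguishes the two cases.

The number of means is at most $m(1+7^\ell)+hC^\ell$. For fixed $\varepsilon$ and large $n$, this gives $\log k=O(\ell)$ and
$$\varepsilon^{-2}(\log k)^2=O(h\ell^2)=O(N),$$
with constants independent of $\varepsilon$. The construction time and the bit length are $2^{O(\sqrt N)}$. The supposed algorithm would therefore decide the gap problem in time $2^{O(cN)+o(N)}$. For sufficiently small $c$, this contradicts Gap-ETH.

### D.4 Proof of Part 2

Moshkovitz and Raz [17] prove the following. For every fixed $\xi>0$, a 3SAT instance of size $N$ reduces in polynomial time to a projection game of size $N^{1+o(1)}$ with constant label sets. Its value is $1$ for satisfiable instances and at most $\xi^2$ otherwise.

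Apply Lemma D.1 with $m=\lceil\sqrt{|U|}\rceil$, $A\in[1,2]$, $\gamma=1$, and the fine covering. A satisfiable instance gives $\vartheta\ge\pi/4$, and so $\rho>3/4$. An unsatisfiable instance gives $\rho\le\tan\vartheta\le5\xi$. With $\xi\le\kappa/10$, a $\kappa$-approximation distinguishes them.

Here $\log k$ and $\log B$ are at most $N^{1/2+o(1)}$. The supposed algorithm would decide 3SAT in time $\exp(N^{1-\zeta/2+o(1)})$, contradicting ETH.

Both reductions are deterministic, so they also prove the randomized statements. $\square$

## E Proof of Theorem 4.4

We may assume $\rho_1>0$. We use the following theorem of Figiel, Lindenstrauss and Milman [18]. Every $s$-dimensional subspace of $L_1$ contains a subspace $E$ of dimension $n\ge cs$ with a Euclidean norm $|\cdot|$ such that $|w|\le\|w\|_1\le2|w|$ on $E$.

By Carathéodory's theorem, $x$ lies in the relative interior of a simplex $T$ with vertices among the $f_i$. Let $s=\dim T$, and suppose that $s\ge C'\log k$ for a sufficiently large absolute constant $C'$. Choose $E$ as above in the direction space of $T$. Then $P=(T-x)\cap E$ is a polytope with zero in its relative interior. The cones over its proper faces, together with $\{0\}$, are pointed, closed under taking faces, and cover $E$.

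We define two vectors of $E$ for each $i$.

- Choose a functional $\ell_i$ of norm at most one on $L_1$ with $\ell_i(x-f_i)=\|x-f_i\|_1$. Let $u_i$ represent $\ell_i/2$ on $E$. Then $|u_i|\le1$.
- If some $c_i\in E$ satisfies $\|x+c_i-f_i\|_1\le\rho_1$, fix one and put $u_i'=c_i/|c_i|$. Put $u_i'=0$ if there is none or if $c_i=0$.

By (2), we can choose $\delta=C\sqrt{(\log k)/s}\le1/2$ with $m(2k,\delta)\le n/2$. Lemma 3.2 gives a point $w$ in a face of $P$ of dimension less than $n/2$, such that
$$|\langle w,u_i\rangle|\le\delta|w|,\qquad|\langle w,u_i'\rangle|\le\delta|w|\qquad\text{for all }i.$$

We claim that $|w|<3\rho_1$. Otherwise, put $w'=3\rho_1w/|w|$. The point $x+w'$ belongs to $Q$, so it is within $\rho_1$ of some $f_i$. Then $c_i$ exists and $|w'-c_i|\le2\rho_1$. But the distance from $w'$ to $\mathbb Rc_i$ is at least $3\rho_1\sqrt{1-\delta^2}>2\rho_1$, a contradiction.

It follows that, for every $i$,
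$$\|x+w-f_i\|_1\ge\|x-f_i\|_1+\ell_i(w)\ge\|x-f_i\|_1-6\delta\rho_1.$$

If $x+w$ lies in exactly $j$ facets of $T$, the smallest face of $P$ containing $w$ has dimension at least $n-j$. Hence $j>n/2$, and $x+w$ lies in a face of $T$ of dimension at most $(1-c/2)s$.

Repeat this step until the dimension falls below $s_0=C''\varepsilon^{-2}\log k$. The dimensions decrease geometrically, so the total loss in each distance is $O(\rho_1\sqrt{(\log k)/s_0})$. For a sufficiently large absolute constant $C''$, this is at most $\varepsilon\rho_1$. $\square$
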